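# Total Variation Cutoff for a Three-Level MGRIT Method for Linear Stochastic Evolution Equations with Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the iterates of a three-level multigrid reduction-in-time (MGRIT) method have approximately the law of the reference solution. The equation is linear and parabolic, its drift and noise covariance share an eigenbasis, the decay rates $\eta_p$ tend to infinity, and every mode is forced. The method uses F-relaxation and implicit Euler coarse propagators. With exponential Euler on the finest level and all modes retained, the two laws are mutually singular until the iteration terminates. With the exact fine propagator, the path laws before termination are equivalent at iteration $k$ exactly when $\sum_p\eta_p^{-2k}<\infty$.

We then fix the time horizon and coarsening factors and assume a Weyl law of exponent $a$ with a power-saving remainder. As the number $N$ of intermediate time steps grows, the total variation distance falls from one to zero within a bounded number of iterations, following an error-function profile. For an explicitly characterized $\rho_*<1$, this cutoff occurs at $k\sim(1+a)\log N/(2\log\rho_*^{-1})$ for the path and at $k\sim a\log N/(4\log\rho_*^{-1})$ for the final state, whatever the regularity of the noise. For exponential Euler, the cutoff theorem concerns truncations $\eta_p\Delta T\le Z_N$ with $Z_N\to\infty$ and $Z_N=O(\log N)$. At the path cutoff, an explicit weight of bounded variance removes the iteration bias exactly.

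## 1 Introduction

The parareal algorithm [2] and MGRIT [3] replace sequential time stepping by an iteration that acts on many time intervals at once. Their deterministic convergence has been studied for two levels [4, 5] and for three or more [6, 7]. For parabolic stochastic equations, Bréhier and Wang [8] proved mean-square estimates for parareal. Zhang and Xu [1] recently treated a three-level method with F-relaxation (F-MGRIT). They obtained a grid-independent geometric bound, temporal orders that increase with the regularity of the noise, and finite termination.

A stochastic simulation is usually run to produce a sample. This raises a question that mean-square estimates leave open: *after how many iterations is the output statistically indistinguishable from the reference solution?* The relevant quantity is the total variation distance. It controls all bounded measurable observables, including statistics that rescale the high-frequency modes [9].

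For sequential schemes, Bréhier showed that the implicit Euler law is singular with respect to the exact law [10]. He also proved equivalence and total variation estimates for schemes that preserve spatial regularity [11]. For parallel Picard iterations in finite dimensions, Girsanov's theorem yields upper bounds on relative entropy [12, 13]. Cutoff for products of exponentially converging processes is a known phenomenon [14]. These are the closest precedents for our results. We know of no earlier equivalence criterion or cutoff theorem for parareal or MGRIT.

Two difficulties arise. First, total variation measures each mode relative to its own variance, so decay of the noise spectrum does not help in summing over the modes. Second, a cutoff profile requires asymptotic equalities for powers of a nonnormal, nilpotent iteration matrix. We use positivity and periodicity of this matrix to obtain them.

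We work in the diagonal linear setting of [1], with $\eta_p\to\infty$ and all modes forced. Our contributions are the following.

1. On a fixed grid with all modes retained, we decide for every $k$ whether the laws are equivalent or singular (Theorem 4.1). For the scheme of [1] they are singular for all $k<N$. For the exact fine propagator and the Laplacian in dimension $d$, equivalence at $k<N$ holds exactly when $k>d/4$ for the path and $k>d/8$ for the final state.

2. Under the Weyl and truncation conditions in the abstract, we prove cutoff for every fixed second coarsening factor (Theorem 5.1). We locate it up to an additive constant and identify its profile. Beyond the cutoff, the limiting profile decays by the factor $\rho_*$ per iteration for the path and by $\rho_*^2$ for the final state.

3. Under the same conditions, a discrete Girsanov weight turns the iterate at the path cutoff into an unbiased estimator, with bounded variance, of every bounded functional of the reference path (Theorem 5.2). This takes $O(\log N)$ iterations, whereas finite termination takes $N$.

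Sections 2 and 3 give the setting and the method. Section 4 treats fixed grids, and Section 5 treats temporal refinement. Section 6 contains examples, and Section 7 concludes.

## 2 Problem setting and preliminaries

Let $H$ be a real separable Hilbert space with orthonormal basis $(e_p)_{p\ge1}$, and let $W=\sum_p\beta_pe_p$ be a cylindrical Wiener process. On $[0,T]$ consider
$$
\mathrm du=A_Bu\,\mathrm dt+Q^{1/2}\mathrm dW,\qquad u(0)=0 .
$$

**Assumption 1.** The self-adjoint operators $A_B$ and $Q$ satisfy $A_Be_p=-\eta_pe_p$ and $Qe_p=\gamma_pe_p$, where
$$
0<\eta_1\le\eta_2\le\cdots\to\infty,\qquad \gamma_p>0,\qquad \sum_p\gamma_p/\eta_p<\infty .
$$

This assumption is in force throughout. Unforced modes vanish in every trajectory and can be deleted beforehand. The next assumption is used only from Section 5 on.

**Assumption 2.** For some $c_W>0$ and $0\le a'<a$,
$$
\#\{p:\eta_p\le x\}=c_Wx^a+O(x^{a'})\qquad(x\to\infty).
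$$

The Dirichlet Laplacian on a box or a smooth bounded domain in $\mathbb R^d$ satisfies it with $a=d/2$.

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and set $d_{\rm TV}(\mu,\mu_0)=\sup_E|\mu(E)-\mu_0(E)|$. The following facts are standard.

**Lemma 1.** *Let $D_p$ be symmetric matrices with $I+D_p>0$. Put $\mu=\bigotimes_p\mathcal N(0,I+D_p)$, $\mu_0=\bigotimes_p\mathcal N(0,I)$ and $s=\sum_p\|D_p\|_F^2$.*

*(a) The measures are equivalent if $s<\infty$ and singular otherwise.*

*(b) Along a sequence of such families with $\sup_p\|D_p\|_2\to0$ and $s\to s_\infty\in[0,\infty]$, we have $d_{\rm TV}(\mu,\mu_0)\to\operatorname{erf}(\sqrt{s_\infty}/4)$.*

*(c) If the number of eigenvalues of the $D_p$ with modulus above a fixed positive constant tends to infinity, then $d_{\rm TV}(\mu,\mu_0)\to1$.*

*Proof.* Part (a) is the Kakutani and Feldman–Hájek criterion [15, 16].

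For (b) we may assume $s<\infty$. List all eigenvalues as $d_i$. Under $\mu_0$, with independent standard normal variables $\omega_i$,
$$
\ell:=\log\frac{\mathrm d\mu}{\mathrm d\mu_0}=\frac12\sum_i\Big(\frac{d_i\omega_i^2}{1+d_i}-\log(1+d_i)\Big).
$$
Its mean is $-(1+o(1))s/4$ and its variance is $(1+o(1))s/2$. If $0<s_\infty<\infty$, Lyapunov's theorem gives $\ell\Rightarrow\mathcal N(-s_\infty/4,s_\infty/2)$. If $s_\infty$ is $0$ or $\infty$, Chebyshev's inequality gives $\ell\to0$ or $\ell\to-\infty$ in probability. Now use $d_{\rm TV}=\mathbb E(1-\mathrm e^\ell)_+$.

For (c), $1-d_{\rm TV}$ is at most the Hellinger affinity $\prod_i\big(2\sqrt{1+d_i}/(2+d_i)\big)^{1/2}$, which tends to zero. ∎

## 3 Three-level temporal discretization and F-MGRIT iteration

Level 1 has step $\Delta T=T/N$ and points $t_n=n\Delta T$. Level 2 has step $J\Delta T$, where $J$ divides $N$. In the notation of [1], $N=N_1$ and $J=J_2$. Put
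$$
S_1=(I-\Delta TA_B)^{-1},\qquad S_2=(I-J\Delta TA_B)^{-1}.
$$

Level 0 is described by a parameter $h\in\{0,\frac12,\frac13,\dots\}$. Let $\lceil t\rceil_h$ be $t$ rounded up to a multiple of $h\Delta T$, with $\lceil t\rceil_0=t$. The fine and coarse noise increments have components
$$
\zeta_{n,p}=\sqrt{\gamma_p}\int_{t_{n-1}}^{t_n}\mathrm e^{-\eta_p\lceil t_n-t\rceil_h}\,\mathrm d\beta_p(t),\qquad
\xi_{n,p}=\sqrt{\gamma_p}\,\frac{\beta_p(t_n)-\beta_p(t_{n-1})}{1+\eta_p\Delta T}.
$$
By Assumption 1, they define elements $\zeta_n,\xi_n$ of $L^2(\Omega;H)$. All trajectories start at zero. The reference trajectory and the initial iterate are
$$
X_n^{\rm ref}=\mathrm e^{\Delta TA_B}X_{n-1}^{\rm ref}+\zeta_n,\qquad X_n^{(0)}=S_1X_{n-1}^{(0)}+\xi_n .
$$
For $h=1/J_1$, the reference is the exponential Euler solution of [1], with $J_1$ fine steps per interval. For $h=0$ it is the exact solution, $X_n^{\rm ref}=u(t_n)$.

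Given $X^{(k)}$, define the corrected Level-1 step
$$
\Psi_n(Y)=S_1(Y-X^{(k)}_{n-1})+\mathrm e^{\Delta TA_B}X_{n-1}^{(k)}+\zeta_n .
$$
The iteration of [1, Section 3], in which the Level-2 noise cancels, reads
$$
X_n^{(k+1)}=\begin{cases}
\Psi_n\circ\cdots\circ\Psi_{n-J+1}(X^{(k)}_{n-J})+S_2\big(X^{(k+1)}_{n-J}-X^{(k)}_{n-J}\big),&J\mid n,\\[2pt]
\Psi_n(X^{(k+1)}_{n-1}),&J\nmid n .
\end{cases}\tag{3.1}
$$
We assume $J\ge2$, except that we also admit $J=1$ when $h=0$. The case $J=1$ is parareal.

We retain a set $\mathcal P\subset\mathbb N$ of modes, possibly all of them. For the projected trajectories, define
$$
d_{\rm path}(k)=d_{\rm TV}\big(\operatorname{Law}(X_n^{(k)})_{n=1}^N,\operatorname{Law}(X_n^{\rm ref})_{n=1}^N\big),\qquad
d_{\rm fin}(k)=d_{\rm TV}\big(\operatorname{Law}X_N^{(k)},\operatorname{Law}X_N^{\rm ref}\big).
$$
Clearly $d_{\rm fin}\le d_{\rm path}$.

## 4 Modal covariance analysis and fixed-grid equivalence

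### 4.1 Modal representation and interlevel estimates

Fix a mode, omit its index, and write $x^{(k)},x^{\rm ref}\in\mathbb R^N$ for its trajectories. Set
$$
z=\eta\Delta T,\quad f=\mathrm e^{-z},\quad b=\frac1{1+z},\quad c=\frac1{1+Jz},\quad g=b-f,\quad
\alpha=\frac g{1-b},\quad\Theta=\frac{c-b^J}{1-c}.
$$
By [1, Lemma 2], $0<\alpha\le\min\{z/2,1/\mathrm e\}$ and $0\le\Theta\le\min\{(J-1)z/2,\,1/(Jz),\,1/\mathrm e\}$. Also $\alpha=(1-(1+z)f)/z\le1/z$. Hence
$$
\mathcal K(z):=\alpha+(1+\alpha)\Theta\le\min\{q_*,Jz,3/z\},\qquad q_*=2\mathrm e^{-1}+\mathrm e^{-2}<1. \tag{4.1}
$$

Let $\sigma^2=\mathbb E\zeta_n^2$. There are independent standard Gaussian vectors $\omega,\omega'\in\mathbb R^N$ with
$$
\zeta=\sigma\omega,\qquad \xi=\sigma(\kappa\omega+\nu\omega').
$$
Itô's isometry gives
$$
\kappa=\frac{b(1+\mathrm e^{hz})}{1+f},\qquad
\chi:=\kappa^2+\nu^2=\frac{b^2}{1-f^2}\cdot\frac{\mathrm e^{2hz}-1}{h},
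$$
where the last quotient means $2z$ if $h=0$. We have $\nu>0$ because the integrand defining $\zeta_n$ is not constant. Since $1-f^2\ge2z/(1+2z)$, we also have $\chi\le\mathrm e^{2hz}$.

Let $L$ be the shift, $(Lx)_n=x_{n-1}$, and put
$$
A_0=I-fL,\qquad A_1=I-bL,\qquad K=gLA_1^{-1}.
$$
Thus $A_0A_1^{-1}=I+K$. Let $V$ have entries
$$
V(mJ,m'J-s)=(c-b^J)c^{m-m'-1}b^s\qquad(m>m',\ 0\le s<J),
$$
and zeros elsewhere. Define
$$
G=K+(I+K)V,\qquad U=(-G)^k\big(\kappa(I+K)-I\big),\qquad U'=\nu(-G)^k(I+K).
$$

**Lemma 2.** *We have $A_0x^{\rm ref}/\sigma=\omega$ and*
$$
A_0x^{(k)}/\sigma=(I+U)\omega+U'\omega'. \tag{4.2}
$$

*Proof.* Let $r^{(k)}=\zeta-A_0x^{(k)}$ and $y=x^{(k+1)}-x^{(k)}$. By (3.1),
$$
y_n=by_{n-1}+r^{(k)}_n\quad(J\nmid n),\qquad y_n=cy_{n-J}+\sum_{s=0}^{J-1}b^sr^{(k)}_{n-s}\quad(J\mid n).
$$
For $J\mid n$, these relations give $(A_1y)_n=r_n^{(k)}+(c-b^J)y_{n-J}$. Solving the second recursion therefore yields $A_1y=(I+V)r^{(k)}$. Hence
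$$
r^{(k+1)}=r^{(k)}-A_0y=-Gr^{(k)}.
$$
Since $r^{(0)}=\zeta-(I+K)\xi$, formula (4.2) follows. ∎

The path laws are thus compared by Lemma 1 with
$$
D=U+U^\top+UU^\top+U'U'^\top. \tag{4.3}
$$
Here $I+D>0$, because $I+U$ is triangular with nonzero diagonal. For the final state, put $v=(f^{N-n})_{n=1}^N$. Then $x_N=v^\top A_0x$, so Lemma 1 applies with the scalars
$$
\delta:=\frac{\operatorname{Var}x_N^{(k)}}{\operatorname{Var}x_N^{\rm ref}}-1
=\frac{2v^\top Uv+|U^\top v|^2+|U'^\top v|^2}{|v|^2}. \tag{4.4}
$$
Neither $D$ nor $\delta$ involves $\gamma$. **Both distances are therefore independent of $Q$.**

The matrices $K,V,G,U,U'$ are sections of lower triangular matrices on $\mathbb Z\times\mathbb Z$ that are *periodic*, meaning $M(n+J,i+J)=M(n,i)$. Taking sections respects products of such matrices. Let $\|M\|_1$ be the largest absolute column sum of the infinite matrix. The norms $\|M\|_2$ and $\|M\|_F$ always refer to the $N\times N$ section.

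The absolute row sums over one period have the same total as the absolute column sums. Each row sum is therefore at most $J\|M\|_1$, and $\|M\|_2\le\sqrt J\|M\|_1$.

We also use the damped matrix $M_f(n,i)=f^{n-i}M(n,i)$, which satisfies $(MM')_f=M_fM'_f$.

**Lemma 3.** *Let $\varepsilon=3\sqrt J\,\mathrm e^{hz}\mathcal K(z)^k$. Then*
$$
\|U\|_2,\|U'\|_2\le\varepsilon,\qquad|\delta|\le\|D\|_2\le2\varepsilon+2\varepsilon^2,\qquad|v^\top Uv|\le J\|U_f\|_1|v|^2. \tag{4.5}
$$
*The entries of $U$ and $U'$ vanish for $n-i<k$. For $n-i=k$ they equal $(-g)^k(\kappa-1)$ and $(-g)^k\nu$, respectively.*

*Proof.* We have $\|K\|_1=\alpha$ and $\|V\|_1=\Theta$, so $\|G\|_1\le\mathcal K$. Since $\kappa,\nu\le\mathrm e^{hz}$, both $\|U\|_1$ and $\|U'\|_1$ are at most $\varepsilon/\sqrt J$. This gives the first two bounds. The third follows from
$$
v^\top Uv=\sum_{n=1}^Nf^{2(N-n)}\sum_{i=1}^nU_f(n,i).
$$
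Finally, $G$ is strictly lower triangular. Its first subdiagonal equals $g$, because $V(n,i)=0$ for $n-i<2$. ∎

**Lemma 4.** *Fix $k$. As $z\to\infty$, uniformly in $N>k$,*
$$
\delta\to\infty\ \text{ if }h>0,\qquad \delta\to-1\ \text{ if }h=k=0,\qquad \delta\asymp z^{-2k}\ \text{ if }h=0,\ k\ge1 .
$$

*Proof.* Keeping only the coordinate $N-k$ and using Lemma 3, we get
$$
|U^\top v|^2+|U'^\top v|^2\ge g^{2k}\big((\kappa-1)^2+\nu^2\big)\ge g^{2k}(\sqrt\chi-1)^2. \tag{4.6}
$$
Moreover $1\le|v|^2\le(1-f^2)^{-1}$ and $g\sim1/z$. The triangle inequality gives
$$
\sqrt{1+\delta}\ge g^k|\sqrt\chi-1|\sqrt{1-f^2}-1. \tag{4.7}
$$
If $h>0$, then $\chi$ grows exponentially, which proves the first claim.

If $h=0$, then $\chi\to0$. For $k=0$ we have $1+\delta\le\chi/(1-b^2)\to0$. For $k\ge1$, the left side of (4.6) has exact order $z^{-2k}$, by (4.1), (4.5) and (4.6). The remaining term in (4.4) is $O(\mathrm e^{-z})$, since $\|U_f\|_1\le f\|U\|_1$. ∎

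### 4.2 Equivalence and singularity on fixed temporal grids

For $k\ge N$ the iterate equals the reference [1, Theorem 4.1]. The next theorem covers all earlier iterates.

**Theorem 4.1.** *Let Assumption 1 hold, let $\mathcal P=\mathbb N$, and let $0\le k<N$.*

*(i) If $h>0$, then $d_{\rm path}(k)=d_{\rm fin}(k)=1$.*

*(ii) If $h=0$, the path laws are equivalent exactly when $\sum_p\eta_p^{-2k}<\infty$. The final laws are equivalent exactly when $\sum_p\eta_p^{-4k}<\infty$. In each case they are otherwise singular.*

*Proof.* Lemmas 1(a) and 4 prove all assertions about the final laws. They also give singularity of the path laws when $h>0$ or $k=0$.

Let $h=0$ and $k\ge1$. As $z\to\infty$ we have $\varepsilon=O(z^{-k})$, so $\|D\|_F=O(z^{-k})$. On the other hand,
$$
D(k+1,1)=(-g)^k(\kappa-1)+O(z^{-2k}),\qquad\kappa\to0 .
$$
Thus $\|D\|_F\asymp z^{-k}$, and Lemma 1(a) applies. ∎

## 5 Cutoff under temporal refinement

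In this section $T,J,h$ are fixed, Assumption 2 holds, and $N\to\infty$ through multiples of $J$. With $z_p=\eta_p\Delta T$, we retain the modes
$$
\mathcal P=\{p:z_p\le Z_N\},\qquad Z_N\to\infty,\qquad Z_N=O(\log N)\ \text{ if }h>0. \tag{5.1}
$$
For $h=0$ we allow $Z_N=\infty$. For $h>0$, some truncation is necessary by Theorem 4.1.

### 5.1 Spectral factors

As in local Fourier analysis of MGRIT [17], we associate with a periodic matrix the $J\times J$ symbol
$$
\widehat M(\theta)_{n,i}=\sum_mM(mJ+n,i)\,\mathrm e^{-\mathrm im\theta},\qquad1\le n,i\le J .
$$
The map $M\mapsto\widehat M$ respects products. Define
$$
\varphi(\mu,z)=(b+\mu g)^J+(1+\mu)(c-b^J).
$$
As a function of $\mu\ge0$, it increases from $c<1$ to infinity. There are therefore unique positive functions $\rho,\rho_f$ with
$$
\varphi(1/\rho(z),z)=1,\qquad f^J\varphi(1/\rho_f(z),z)=1. \tag{5.2}
$$
They are analytic by the implicit function theorem.

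**Lemma 5.** *The positive matrices $\widehat G(0)$ and $\widehat{G_f}(0)$ have Perron roots $\rho$ and $\rho_f$. Moreover, $\alpha\le\rho\le\mathcal K$. For $J\ge2$, the left Perron vector of $\widehat G(0)$ is not constant.*

*Proof.* All symbols in this proof are evaluated at $\theta=0$, where $\widehat L$ is the cyclic shift. Let $\mathbf e$ be the last unit vector of $\mathbb R^J$. Put $\beta=b+g/\rho$, and define $l_{J-s}=\beta^s$ and $w_{J-s}=b^s$ for $0\le s<J$. Then
$$
\widehat G=\widehat K+\Theta(I+\widehat K)\mathbf ew^\top,\qquad
l^\top(I-\beta\widehat L)=(1-\beta^J)\mathbf e^\top,\qquad w^\top(I-b\widehat L)=(1-b^J)\mathbf e^\top .
$$
Since $\rho I-\widehat K=\rho(I-\beta\widehat L)(I-b\widehat L)^{-1}$, we obtain $l^\top\widehat K=\rho l^\top-\tau w^\top$. By (5.2),
$$
\tau=\rho\,\frac{1-\beta^J}{1-b^J}=\frac{(1+\rho)\Theta}{1+\Theta}.
$$
Consequently,
$$
l^\top\widehat G=\rho l^\top+\big(\Theta(1+\rho-\tau)-\tau\big)w^\top=\rho l^\top .
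$$
As $l$ is positive, $\rho$ is the Perron root. It lies between the smallest and largest column sums, hence between $\alpha$ and $\mathcal K$. For $J\ge2$ we have $c>b^J$, so $\beta<1$ and $l$ is not constant.

The matrix $G_f$ has the same form as $G$, with $(b,g,c)$ replaced by $(fb,fg,f^Jc)$. This replaces $\varphi$ by $f^J\varphi$, and the same calculation applies. ∎

By (4.1), $\rho$ tends to zero at both ends of $(0,\infty)$. It therefore has finitely many global maximizers. Set
$$
\rho_*=\max_{z>0}\rho(z)\le q_*,\qquad\vartheta=1/m_*,
$$
where $m_*\in\{2,4,\dots\}$ is the largest order of a zero of $\rho_*-\rho$. These numbers depend only on $J$, and $\vartheta=1/2$ when the maximizers are nondegenerate.

The first term in (4.4) is linear in the iteration error, and the others are quadratic. The next lemma shows that the linear term nevertheless decays faster in the worst mode.

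**Lemma 6.** *For every $J\ge1$, we have $\sup_{z>0}\rho_f(z)<\rho_*^2$.*

*Proof.* Let $R(z)=fg=\mathrm e^{-2z}(\mathrm e^z-1-z)/(1+z)$. We first show that
$$
R(z)\le\tfrac1{16}(1-\mathrm e^{-2z}),\qquad R(z)\le\tfrac1{20},\qquad R(z)\le\tfrac12z^2\mathrm e^{-2z}\ \ (z\le1). \tag{5.3}
$$
The third bound follows from the exponential series. For the other two, discarding positive Taylor terms gives
$$
\begin{aligned}
(1+z)(\mathrm e^{2z}-1)-16(\mathrm e^z-1-z)&\ge z\big(2-4z+\tfrac23z^2+\tfrac43z^3+\tfrac45z^4\big),\\
(1+z)\mathrm e^{2z}-20(\mathrm e^z-1-z)&\ge1+3z-6z^2+\tfrac76z^4+\tfrac{23}{30}z^5+\tfrac{59}{180}z^6 .
\end{aligned}
$$
In the first line use $z^3\ge\frac43z^2-\frac49z$ and $z^4\ge z^2-\frac14$. In the second use $z^n\ge(n-1)z^2-(n-2)z$. The resulting lower bounds are
$$
z\big(\tfrac95-\tfrac{124}{27}z+\tfrac{146}{45}z^2\big)\qquad\text{and}\qquad1-\tfrac{53}{18}z+\tfrac{397}{180}z^2 .
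$$
Both quadratics have negative discriminant, so (5.3) holds.

Fix $\lambda\in[8,12.25]$ and put $x(z)=\mathrm e^{-2z}+\lambda R(z)$. Since $b\ge f$,
$$
f^J\varphi(\lambda-1,z)\le x(z)^J+\lambda R(Jz). \tag{5.4}
$$
If the left side is at most one, then $\rho_f(z)\le1/(\lambda-1)$.

Let $z_1=4/\lambda-1/4$. For $z\le z_1$, (5.3) gives $x(z)\le\exp(-2z+\lambda z^2/2)\le\mathrm e^{-\lambda z/8}$. By Bernoulli's inequality, the right side of (5.4) is then at most
$$
(\mathrm e^{-2Jz})^{\lambda/16}+\tfrac\lambda{16}(1-\mathrm e^{-2Jz})\le1 .
$$

The function $\bar x(z)=\mathrm e^{-2z}(1+\lambda z^2/2)$ is log-convex and dominates $x$ on $[0,3/8]$. For $z\ge3/8$, the first bound in (5.3) and $\mathrm e^{3/4}-1<9/8$ give $x(z)\le\bar x(3/8)$. Thus, for $z\ge z_1$, the right side of (5.4) is at most
$$
x_*^J+\lambda/20,\qquad x_*=\max\{\bar x(z_1),\bar x(3/8)\}.
$$
We choose $\lambda$ as follows.

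| $J$ | $\rho_*>$ | $\lambda$ | $x_*<$ | $x_*^J+\lambda/20<$ |
|---|---|---|---|---|
| $2,3,4$ | $3/8$ | $8.2$ | $0.766$ | $0.997$ |
| $5,6$ | $1/3$ | $10$ | $0.83$ | $0.90$ |
| $7,8$ | $4/13$ | $11.6$ | $0.88$ | $0.99$ |
| $\ge9$ | $0.2984$ | $12.25$ | $0.89$ | $0.97$ |

The first three lower bounds on $\rho_*$ hold because
$$
\varphi(\mu,1)=\big(\tfrac12+\mu(\tfrac12-\mathrm e^{-1})\big)^J+(1+\mu)\big(\tfrac1{J+1}-2^{-J}\big)>1.01
$$
for the listed $J$ and $\mu=8/3,\,3,\,13/4$, respectively. The last holds because $\rho_*\ge\alpha(1.8)>0.2984$. In every row, $1/(\lambda-1)<\rho_*^2$.

For $J=1$, the left side of (5.4) equals $x(z)$, which is at most one by (5.3). So $\lambda=12.25$ works again. ∎

### 5.2 Modal asymptotics and summation

**Lemma 7.** *There are smooth positive functions $\psi_1,\psi_2,\psi_3$ on $(0,\infty)$ with the following property. As $k\to\infty$ with $k\le(\log N)^2$, uniformly for $z$ in a compact interval $\mathcal I\subset(0,\infty)$,*
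$$
\begin{aligned}
\|U\|_F^2&=N\rho^{2k}k^{-1/2}(\psi_1+o(1)),\\
\|U'\|_F^2&=N\rho^{2k}k^{-1/2}(\psi_2+o(1)),\\
\delta&=\rho^{2k}k^{-1/2}(\psi_3+o(1))+O(\rho_f^k).
\end{aligned}
$$

*Proof.* All constants are uniform on $\mathcal I$.

*Powers of the symbol.* Each entry of $\widehat G(\theta)$ has nonnegative Fourier coefficients, and those with $m=1,2$ are bounded away from zero. Hence, for some $c_0>0$ and all $|\theta|\le\pi$,
$$
|\widehat G(\theta)_{n,i}|\le(1-c_0\theta^2)\widehat G(0)_{n,i},\qquad
\|\widehat G(\theta)^k\|_F\le C\rho^k\mathrm e^{-c_0k\theta^2}. \tag{5.5}
$$
Near $\theta=0$, the Perron root continues to a simple analytic eigenvalue $\Lambda(\theta)$ with projection $\Pi(\theta)$. The spectral gap gives
$$
\widehat G(\theta)^k=\Lambda(\theta)^k\Pi(\theta)+O\big(\rho^k(1-c_1)^k\big),\qquad c_1>0 .
$$
The function $|\Lambda|$ is even, so $\log|\Lambda|=\log\rho-\varsigma^2\theta^2/2+O(\theta^4)$. By (5.5), $\varsigma^2\ge2c_0$.

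Substitute $\theta=t/\sqrt k$ and apply dominated convergence. For any jointly continuous matrix functions $B,B'$ of $(\theta,z)$,
$$
\frac1{2\pi}\int_{-\pi}^\pi\|B\widehat G^kB'\|_F^2\,\mathrm d\theta
=\frac{\rho^{2k}}{\sqrt k}\left(\frac{\|B(0)\Pi(0)B'(0)\|_F^2}{2\sqrt\pi\,\varsigma}+o(1)\right). \tag{5.6}
$$
Take $B'=\kappa(I+\widehat K)-I$ or $B'=\nu(I+\widehat K)$. With $B=I$, Parseval's identity identifies the left side with the sum of squares of $J$ consecutive columns of the infinite matrix $U$ or $U'$. With $B=\mathbf e^\top\widehat{A_0}^{-1}$, it is the sum of squares of row $N$ of the infinite matrix $A_0^{-1}U$ or $A_0^{-1}U'$.

*Finite sections.* For small $c_2>0$, the column sums of $K$, $V$ and $A_0^{-1}$ stay bounded when their entries are multiplied by $\mathrm e^{c_2(n-i)}$. The four matrices above therefore have entries $O(C^k\mathrm e^{-c_2(n-i)})$. Since $k\le(\log N)^2$, entries with $n-i>\sqrt N$ contribute $o(\rho^{2k}k^{-1/2})$ to the sum of squares of any row or column.

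Apart from such entries, passing to the section affects only $O(\sqrt N)$ of the $N$ columns and leaves row $N$ unchanged. This proves the first two formulas. It also gives the main term of (4.4), because $v^\top$ is row $N$ of $A_0^{-1}$ and $|v|^2\to(1-f^2)^{-1}$. The remaining term of (4.4) is $O(\|G_f^k\|_1)=O(\rho_f^k)$, by (4.5) and Lemma 5.

*Positivity.* The functions $\psi_2$ and $\psi_3$ are positive because $\nu>0$ and the matrices $\Pi(0)$, $I+\widehat K(0)$ and $\widehat{A_0}(0)^{-1}$ have positive entries.

Suppose $\psi_1(z)=0$. Then the left Perron vector satisfies $l^\top\big(\kappa(I+\widehat K(0))-I\big)=0$. It is thus a positive left eigenvector of the positive circulant matrix $\widehat K(0)$, and so is constant. For $J\ge2$ this contradicts Lemma 5. For $J=1$ and $h=0$, it contradicts $\kappa(1+\alpha)=(2/z)\tanh(z/2)<1$. ∎

**Lemma 8.** *Given $c_3>0$, there is an interval $\mathcal I=[1/Z,Z]$ with the following properties.*

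*(a) Let $\psi$ be smooth and positive, and let $j\in\{2,4\}$. As $k\to\infty$ with $k\le(\log N)^2$,*
$$
\sum_{z_p\in\mathcal I}\psi(z_p)\rho(z_p)^{jk}\sim C_{\psi,j}N^a\rho_*^{jk}k^{-\vartheta},\qquad C_{\psi,j}>0 .
$$

*(b) For large $N$ and all $k\ge c_3\log N$, the retained modes with $z_p\notin\mathcal I$ satisfy*
$$
\sup\varepsilon_p\le C\rho_*^{3k},\qquad\sum\varepsilon_p^2\le CN^a\rho_*^{6k}.
$$

*Proof.* By (5.1), $hz_p\le C_1k$ for all retained modes when $k\ge c_3\log N$. Choose $Z$ so large that $\mathcal I$ contains the maximizers of $\rho$ in its interior and $\max\{J,3\mathrm e^{C_1}\}/Z\le\rho_*^3$.

(a) The supremum and total variation of $\psi\rho^{jk}$ on $\mathcal I$ are $O(k\rho_*^{jk})$. By Assumption 2 and integration by parts, the sum equals
$$
ac_W(N/T)^a\int_{\mathcal I}\psi\rho^{jk}z^{a-1}\,\mathrm dz+O(kN^{a'}\rho_*^{jk}).
$$
Laplace's method gives the stated asymptotics for the first term. The remainder is negligible because $k\le(\log N)^2$.

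(b) There are $O(N^a)$ modes with $z_p<1/Z$, and each has $\varepsilon_p\le C(J/Z)^k$. For retained modes with $z_p>Z$,
$$
\varepsilon_p\le C(3\mathrm e^{C_1}/z_p)^k\le C\rho_*^{3k}(Z/z_p)^k .
$$
Assumption 2 gives $\sum_{z_p>Z}(Z/z_p)^{2k}\le CN^a$ once $2k\ge a+1$. ∎

### 5.3 The cutoff theorem

Define
$$
k_N^{\rm path}=\frac{(1+a)\log N-(\frac12+\vartheta)\log\log N}{2\log(1/\rho_*)},\qquad
k_N^{\rm fin}=\frac{a\log N-(1+\vartheta)\log\log N}{4\log(1/\rho_*)} .
$$

**Theorem 5.1.** *Let Assumptions 1 and 2 and condition (5.1) hold, with $T,J,h$ fixed. There are constants $C_{\rm path},C_{\rm fin}>0$, independent of $Q$, such that, as $N\to\infty$,*
$$
\sup_{k\ge0}\Big|d_{\rm path}(k)-\operatorname{erf}\big(C_{\rm path}\,\rho_*^{\,k-k_N^{\rm path}}\big)\Big|\to0
$$
*and*
$$
\sup_{k\ge0}\Big|d_{\rm fin}(k)-\operatorname{erf}\big(C_{\rm fin}\,\rho_*^{\,2(k-k_N^{\rm fin})}\big)\Big|\to0 .
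$$

*Proof.* Take $\mathcal I$ from Lemma 8 with $c_3=a/(8\log(1/\rho_*))$. For large $N$, all modes with $z_p\in\mathcal I$ are retained.

First let $k\to\infty$ with $k\le(\log N)^2$. On $\mathcal I$ we have $\varepsilon\le Cq_*^k\to0$. By (4.3) and Lemma 7,
$$
\|D-U-U^\top\|_F\le\varepsilon(\|U\|_F+\|U'\|_F)=o(\|U\|_F).
$$
Strict triangularity gives $\|U+U^\top\|_F^2=2\|U\|_F^2$. Lemmas 7 and 8(a) now yield positive constants $C',C''$ with
$$
\sum_{z_p\in\mathcal I}\|D_p\|_F^2\sim C'N^{1+a}\rho_*^{2k}k^{-1/2-\vartheta},\qquad
\sum_{z_p\in\mathcal I}\delta_p^2\sim C''N^a\rho_*^{4k}k^{-1-\vartheta}. \tag{5.7}
$$
In the second relation, the terms $O(\rho_f^k)$ have $\ell^2$ norm $O\big(N^{a/2}(\sup\rho_f)^k\big)$, which is negligible by Lemma 6.

For suitable constants $C_{\rm path}$ and $C_{\rm fin}$, the two expressions in (5.7) are asymptotic to
$$
16C_{\rm path}^2\,\rho_*^{2(k-k_N^{\rm path})}\Big(\frac{k_N^{\rm path}}k\Big)^{1/2+\vartheta}
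\quad\text{and}\quad
16C_{\rm fin}^2\,\rho_*^{4(k-k_N^{\rm fin})}\Big(\frac{k_N^{\rm fin}}k\Big)^{1+\vartheta}. \tag{5.8}
$$

Fix either distance, and let $k_N$ be the corresponding cutoff time. It suffices to prove convergence along an arbitrary sequence $k=k(N)$. After passing to a subsequence, one of four cases holds.

1. *$k$ is constant.* By Lemma 4, $|\delta|$ is bounded away from zero, uniformly in $N$, on some interval $[z_0,2z_0]$. The number of retained modes in this interval tends to infinity. By Lemma 1(c), both distances tend to one.

2. *$k\to\infty$ and $k-k_N\to-\infty$.* The relevant expression in (5.8) tends to infinity. Projection cannot increase total variation, so Lemma 1(b), applied to the modes in $\mathcal I$, shows that the distance tends to one.

3. *$k\le(\log N)^2$ and $k-k_N$ converges in $(-\infty,\infty]$.* Eventually $k\ge c_3\log N$. By (4.5) and Lemma 8(b), $\sup_{p\in\mathcal P}\|D_p\|_2\to0$. The modes outside $\mathcal I$ add only $O(N^{1+a}\rho_*^{6k})$ and $O(N^a\rho_*^{6k})$ to the two sums in (5.7). Thus (5.8) describes the full sums, and Lemma 1(b) gives the stated limit.

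4. *$k>(\log N)^2$.* Lemma 8(b) and the bound $\varepsilon\le Cq_*^k$ on $\mathcal I$ give $\sum_{p\in\mathcal P}\|D_p\|_F^2\le CN^{1+a}q_*^{2k}\to0$. Both distances tend to zero.

In every case the limit agrees with that of the error-function profile. ∎

**Remark 1.** For fixed $k$, both distances tend to one under refinement. This remains true when the noise is so regular that the mean-square error is $O(\Delta T^{k+1})$ by [1, Theorem 5.1].

### 5.4 Exact removal of the iteration bias

For $k\ge1$, formula (4.2) says that the iterate solves the reference recursion with predictably shifted noise. The classical Girsanov change of measure therefore suggests the weight
$$
\Xi_k=\prod_{p\in\mathcal P}\Xi_{k,p},\qquad
\Xi_{k,p}=\exp\Big(\frac1{2\sigma_p^2}\sum_{n=1}^N\Big[\zeta_{n,p}^2-\big(x_{n,p}^{(k)}-f_px_{n-1,p}^{(k)}\big)^2\Big]\Big).
$$
Its summands are local in time and do not involve the reference trajectory.

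**Theorem 5.2.** *Let Assumption 1 hold and let $k\ge1$. Suppose that $\mathcal P$ is finite, or that $h=0$ and $\sum_p\eta_p^{-2k}<\infty$. Then the product converges in $L^1$, and for every bounded Borel functional $\Phi$,*
$$
\mathbb E\big[\Xi_k\Phi(X^{(k)})\big]=\mathbb E\,\Phi(X^{\rm ref}).
$$
*Under the hypotheses of Theorem 5.1, for all sufficiently large $N$,*
$$
\operatorname{Var}\Xi_k\le C\rho_*^{2(k-k_N^{\rm path})},\qquad k_N^{\rm path}\le k\le(\log N)^2 .
$$

*Proof.* For one mode, let $y=(I+U)\omega+U'\omega'$. Then $\Xi_{k,p}=\exp\big((|\omega|^2-|y|^2)/2\big)$. For fixed $\omega'$, the map $\omega\mapsto y$ has determinant one. A change of variables shows that $\mathbb E\,\Xi_{k,p}=1$ and that $y$ is standard Gaussian under the weighted measure. Independence of the modes proves the identity for finite $\mathcal P$.

Put $s_p=\|U_p\|_F^2+\|U_p'\|_F^2$. Since $\operatorname{tr}U=0$, we have $\mathbb E\log\Xi_{k,p}=-s_p/2$. Jensen's inequality gives $\mathbb E\sqrt{\Xi_{k,p}}\ge\mathrm e^{-s_p/4}$. For $h=0$, (4.1) and (4.5) give $s_p=O(\eta_p^{-2k})$ on a fixed grid, so $\prod_p\mathbb E\sqrt{\Xi_{k,p}}>0$. By Kakutani's theorem [15], a product of independent positive mean-one variables with this property converges in $L^1$. The identity then extends from finitely many modes by a monotone class argument.

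For the variance, put
$$
M=\begin{pmatrix}I+U&U'\\0&I\end{pmatrix},\qquad \Gamma=M^\top M-I .
$$
Then $-2\log\Xi_{k,p}$ is the quadratic form of $\Gamma$ at $(\omega,\omega')$, and $\det(I+\Gamma)=1$. In the stated range of $k$, $\sup_{p\in\mathcal P}\varepsilon_p\to0$. So for large $N$ we have $\|\Gamma\|_2\le1/4$ and $\|\Gamma\|_F^2\le9s_p$. With $d_i$ the eigenvalues of $\Gamma$,
$$
\mathbb E\,\Xi_{k,p}^2=\frac{\det(I+\Gamma)}{\det(I+2\Gamma)^{1/2}}
=\prod_i\Big(1+\frac{d_i^2}{1+2d_i}\Big)^{1/2}\le\mathrm e^{9s_p}.
$$
Lemmas 7 and 8 give $\sum_{p\in\mathcal P}s_p\le C\rho_*^{2(k-k_N^{\rm path})}\le C$. Independence and Fatou's lemma yield $\operatorname{Var}\Xi_k\le\exp(9\sum_ps_p)-1$, which proves the bound. ∎

## 6 Examples

**Parareal for the heat equation.** For $J=1$ we have $\rho=\alpha$. Since $(z\alpha)'=z\mathrm e^{-z}$, the only critical point is the positive root $z_*\approx1.793$ of $\mathrm e^z=1+z+z^2$. There $\alpha''=(1-z_*)\mathrm e^{-z_*}/z_*<0$. Thus $\vartheta=1/2$, and $\rho_*\approx0.2984$ is the parareal constant of Gander and Vandewalle [4]. In one space dimension, with rounded coefficients,
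$$
k_N^{\rm path}\approx0.620\log N-0.413\log\log N,\qquad k_N^{\rm fin}\approx0.103\log N-0.310\log\log N .
$$

**Three levels.** Numerical evaluation of (5.2) gives $\rho_*\approx0.41$ for $J=2$ and $\rho_*\approx0.385$ for $J=4$. These approximations are not used in the proofs. For the Laplacian in dimension $d$ and every fixed $J$, we have $k_N^{\rm path}/k_N^{\rm fin}\to2+4/d$.

**A configuration of Zhang and Xu.** Table 3 of [1] uses $\eta_p=\pi^2p^2-1$, $128$ modes, $N=256$ and $J_1=J_2=4$, with $T=1$. It reports a root-mean-square error of about $2.5\times10^{-9}$ after four iterations. The last mode has $z\approx631.7$. By (4.7), its standard deviation at the final time is then more than $10^{54}$ times that of the reference. Both standard deviations are tiny, but this single mode distinguishes the two laws almost perfectly.

## 7 Conclusion

For diagonal linear equations with additive noise, convergence of three-level F-MGRIT in total variation is governed by the drift spectrum and does not depend on the regularity of the noise. On a fixed grid with all modes retained, the exponential Euler version has a singular law until termination. The version with the exact fine propagator obeys sharp summability thresholds.

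Under Assumption 2 and condition (5.1), the path and the final state undergo cutoffs at different logarithmic iteration counts. At the path cutoff, the remaining bias can be removed by a weight of bounded variance.

For $J\ge2$ we have characterized $\vartheta$ but not evaluated it. It affects only the $\log\log N$ terms. Nonlinear drifts, multiplicative noise and coarsening factors that grow with $N$ are not covered.
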